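# A Short Proof of the Hierarchy Theorem for Trade-Off Ambiguity Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tsang and Shehadeh proved that the ambiguity sets of their trade-off (TRO) model are nested exactly when the shape parameter is star-shaped about the empirical distribution. They also proved that the nesting is then strict unless the shape parameter is a singleton. Their proof of strictness uses an infinite recursion of measures, a geometric series, and a limiting argument. We prove the full theorem in a few lines, replacing these steps by evaluation on a single event. We also give short, self-contained proofs of their consistency and limit-distribution theorems, and remove two hypotheses from the latter.

## 1. Introduction

A stochastic program asks for the value

$$
\upsilon^\star=\inf_{x\in\mathcal X}F(x),\qquad F(x)=\mathbb E_{\mathbb P^\star}[f(x,\xi)].\tag{1}
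$$

Here $\mathcal X\subseteq\mathbb R^n$ is non-empty and $\xi$ takes values in $\Xi\subseteq\mathbb R^\ell$. The loss $f$ is continuous in $x$, and measurable and $\mathbb P^\star$-integrable in $\xi$. The value $\upsilon^\star$ is taken to be finite and the solution set $\mathcal X^\star$ non-empty.

When $\mathbb P^\star$ is known only through observations $\widehat\xi_1,\dots,\widehat\xi_N$, sample average approximation replaces it by the empirical distribution $\widehat{\mathbb P}_N$. Distributionally robust optimization instead uses the worst member of a non-empty set $\mathcal P_N$ of distributions. The TRO model of Tsang and Shehadeh (2025) interpolates between the two:

$$
\widehat\upsilon_N(\theta)=\inf_{x\in\mathcal X}\ \sup_{\mathbb P\in\mathcal P'_{N,\theta}}\mathbb E_{\mathbb P}[f(x,\xi)],\qquad
\mathcal P'_{N,\theta}=\{(1-\theta)\widehat{\mathbb P}_N+\theta\mathbb Q\mid\mathbb Q\in\mathcal P_N\}.\tag{2}
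$$

They call $\mathcal P_N$ the *shape parameter* and $\theta\in[0,1]$ the *size parameter*. Their Theorem 1 determines exactly when increasing $\theta$ enlarges the ambiguity set. It is the first result announced in their abstract, and we treat it as their main theorem.

Shehadeh and Tucker (2022) used such a combined objective for disaster relief, and Wang et al. (2023) studied it for distance-based sets. Jin et al. (2025, Proposition 4) independently obtained the non-strict inclusions for a class of moment-based sets containing $\widehat{\mathbb P}_N$. That proposition gives neither necessity nor strictness. The only earlier proof of the full characterization that we know is the one by Tsang and Shehadeh.

The tool we use is classical: the supremum of a linear functional over a set scales with the set (Rockafellar, 1970, Section 13). The same scaling is familiar for the contamination models of Huber (1964). For example, Škulj (2016, Proposition 6) shows on a finite state space that contamination moves an upper expectation by a distance proportional to the contamination weight. Our contribution is to notice that this scaling replaces the whole limiting argument.

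### 1.1. Contributions

- *Hierarchical properties.* We prove both equivalences of the main theorem for every non-empty shape parameter (Theorem 1). The proof, in Appendix A.1, uses only the definitions and is independent of the rest of this paper.
- *Asymptotic properties.* As a supplement, we reprove Theorems 9 and 10 of Tsang and Shehadeh (Theorems 2 and 3 below). For the limit distribution, we need neither a square-integrable envelope nor the existence of a worst-case distribution.

### 1.2. Structure of the paper

Section 2 states the main theorem, Section 3 states the asymptotic results, and Section 4 concludes. Appendix A contains the proofs, and Appendix B compares them with the original ones.

### 1.3. Notation

For a set $\mathcal D$ of signed measures, $t\mathcal D=\{t\mu\mid\mu\in\mathcal D\}$. The space of bounded functions on $\mathcal X$ is $\ell^\infty(\mathcal X)$, with norm $\|\cdot\|_\infty$. For compact $\mathcal X$, its closed subspace of continuous functions is $C(\mathcal X)$. We write $d(x,\mathcal Y)$ for the distance from a point to a set, and $D(\mathcal Y_1,\mathcal Y_2)=\sup_{x\in\mathcal Y_1}d(x,\mathcal Y_2)$. Weak convergence is denoted by $\Rightarrow$, and probability over the data by $\Pr$.

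## 2. Hierarchy of the TRO Ambiguity Sets

We first recall the two notions that the main theorem connects.

**Definition 2.1 (Star center).** A distribution $\mathbb M\in\mathcal P_N$ is a *star center* of $\mathcal P_N$ if $(1-\alpha)\mathbb M+\alpha\mathbb Q\in\mathcal P_N$ for all $\alpha\in[0,1]$ and $\mathbb Q\in\mathcal P_N$. A set with a star center is *star-shaped*.

**Definition 2.2 (Hierarchy).** The family $\{\mathcal P'_{N,\theta}\}_{\theta\in[0,1]}$ is *hierarchical* if $\mathcal P'_{N,\theta_1}\subseteq\mathcal P'_{N,\theta_2}$ whenever $0\le\theta_1<\theta_2\le1$. It is *strictly hierarchical* if all these inclusions are proper.

**Theorem 1** (Tsang and Shehadeh, 2025, Theorem 1)**.** *Let $\mathcal P_N$ be any non-empty set of probability measures. The family $\{\mathcal P'_{N,\theta}\}_{\theta\in[0,1]}$ is*

*(i) hierarchical if and only if $\widehat{\mathbb P}_N$ is a star center of $\mathcal P_N$;*

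*(ii) strictly hierarchical if and only if $\widehat{\mathbb P}_N$ is a star center of $\mathcal P_N$ and $\mathcal P_N\ne\{\widehat{\mathbb P}_N\}$.*

The proof separates two questions. Star-shapedness decides whether the sets are nested. The condition $\mathcal P_N\ne\{\widehat{\mathbb P}_N\}$ decides whether they are pairwise distinct, whatever their shape.

**Remark 1.** Non-emptiness is tacit in the original statement and is necessary for (i). An empty shape parameter gives a nested family but has no star center.

## 3. Asymptotics of the TRO Model

We now let $N\to\infty$ along a sequence $\theta_N\in[0,1]$. Put

$$
F_N(x)=\mathbb E_{\widehat{\mathbb P}_N}[f(x,\xi)],\qquad
W_N(x)=\sup_{\mathbb Q\in\mathcal P_N}\mathbb E_{\mathbb Q}[f(x,\xi)],\qquad
T_N=(1-\theta_N)F_N+\theta_NW_N.
$$

Thus $T_N$ is the objective in (2). Let $\widehat\upsilon_N$ be its optimal value and $\widehat{\mathcal X}_N$ its set of minimizers. As in the original paper, each $W_N(x)$ is understood to be a random variable. The following are Assumptions 1–4 of Tsang and Shehadeh, with their two moment conditions combined into one function $U$.

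**Assumption 1.** The set $\mathcal X$ is compact, and $f(\cdot,\xi)$ is $\kappa(\xi)$-Lipschitz on it. For a fixed $x_0\in\mathcal X$, the function $U=|f(x_0,\cdot)|+(1+\operatorname{diam}\mathcal X)\kappa$ satisfies $\sup_{\mathbb Q\in\mathcal P_N}\mathbb E_{\mathbb Q}U<\infty$ almost surely for each $N$.

Since $|f(x,\cdot)|\le U$ and $\kappa\le U$, this makes $W_N$ finite and Lipschitz. Hence $T_N\in C(\mathcal X)$.

**Assumption 2 (Glivenko–Cantelli).** $\|F_N-F\|_\infty\to0$ almost surely.

In the next assumption, $\mathbb H$ is the Hausdorff distance for the pseudometric $\sup_{x\in\mathcal X}|\mathbb E_{\mathbb P}f(x,\xi)-\mathbb E_{\mathbb Q}f(x,\xi)|$. The symbol $\overline{\mathcal P}$ denotes a deterministic set of distributions with $M:=\sup_{\mathbb Q\in\overline{\mathcal P}}\mathbb E_{\mathbb Q}U<\infty$.

**Assumption 3.** The loss $f$ is bounded on $\mathcal X\times\Xi$, or one of the following holds.

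(a) For some $\overline{\mathcal P}$, almost surely $\mathcal P_N\subseteq\overline{\mathcal P}$ for all large $N$.

(b) For some $\overline{\mathcal P}$, almost surely $\mathbb H(\mathcal P_N,\overline{\mathcal P})\to0$.

(c) The data are i.i.d. with law $\mathbb P^\star$, and $\mathbb E_{\mathbb P^\star}U<\infty$. The members of $\mathcal P_N$ have the form $\sum_ip_i\delta_{\widehat\xi_i}$, and $K_N:=\sup_{\mathcal P_N}\max_i|Np_i-1|$ satisfies $\limsup_NK_N<\infty$ almost surely.

**Assumption 4 (Donsker).** $\sqrt N(F_N-F)\Rightarrow\mathbb G$ in $\ell^\infty(\mathcal X)$, where $\mathbb G$ is a tight centered Gaussian process with covariance $\operatorname{Cov}_{\mathbb P^\star}(f(x,\xi),f(y,\xi))$.

The original Assumption 4 indexes the process by the functions $f(x,\cdot)$. Reindexing by $x$ preserves the supremum norm and gives the form above.

The role of Assumption 3 is to keep the robust term bounded.

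**Lemma 1.** *Under Assumptions 1 and 3, $\limsup_N\|W_N\|_\infty<\infty$ almost surely.*

**Theorem 2.** *Under Assumptions 1–3, if $\theta_N\to0$, then almost surely $\widehat\upsilon_N\to\upsilon^\star$ and $D(\widehat{\mathcal X}_N,\mathcal X^\star)\to0$.*

**Theorem 3.** *Under Assumptions 1, 3, and 4, if $\theta_N=o(N^{-1/2})$, then*

*(i) $\sqrt N(\widehat\upsilon_N-\upsilon^\star)\Rightarrow\min_{x\in\mathcal X^\star}\mathbb G(x)$;*

*(ii) $\widehat\upsilon_N=\min_{x\in\mathcal X^\star}T_N(x)+o_{\Pr}(N^{-1/2})$.*

For $\theta_N=0$, the limit in (i) goes back to Shapiro (1991). Treating the robust term as a vanishing perturbation is already the idea in Wang et al. (2023) and in Tsang and Shehadeh's consistency proof.

## 4. Conclusion

The TRO ambiguity sets are dilates of one bounded set about the empirical distribution. Their nesting restates star-shapedness, and their distinctness can be read from the probability of one event. The argument uses no special property of $\widehat{\mathbb P}_N$, so Theorem 1 holds for any reference distribution on any measurable space.

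## Appendix A. Proofs

### A.1. Proof of Theorem 1

Let $\mathcal D=\{\mathbb Q-\widehat{\mathbb P}_N\mid\mathbb Q\in\mathcal P_N\}$, so that $\mathcal P'_{N,\theta}=\widehat{\mathbb P}_N+\theta\mathcal D$.

(i) Dividing $\theta_1\mathcal D\subseteq\theta_2\mathcal D$ by $\theta_2>0$ shows that the family is hierarchical if and only if $\alpha\mathcal D\subseteq\mathcal D$ for all $\alpha\in[0,1]$, the case $\alpha=1$ being automatic. After adding $\widehat{\mathbb P}_N$, this says exactly that $\widehat{\mathbb P}_N$ is a star center. The membership $\widehat{\mathbb P}_N\in\mathcal P_N$ is the case $\alpha=0$.

(ii) By (i), it suffices to show that the sets $\theta\mathcal D$ are pairwise distinct if and only if $\mathcal D\ne\{0\}$. If $\mathcal D=\{0\}$, they all coincide. Otherwise, fix an event $B$ on which some member of $\mathcal D$ is non-zero, and put $c=\sup_{\mu\in\mathcal D}|\mu(B)|$. Each $\mu(B)$ is a difference of two probabilities, so $0<c\le1$. Since

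$$
\sup_{\mu\in\theta\mathcal D}|\mu(B)|=\theta c,\tag{3}
$$

different values of $\theta$ give different sets. ∎

### A.2. Proof of Lemma 1

The claim is immediate for bounded $f$. In the other cases we use $|f(x,\cdot)|\le U$. Under (a), $\|W_N\|_\infty\le M$ for large $N$. Under (b), approximating each member of $\mathcal P_N$ by members of $\overline{\mathcal P}$ gives $\|W_N\|_\infty\le M+\mathbb H(\mathcal P_N,\overline{\mathcal P})$. Under (c), every weight is at most $(1+K_N)/N$, so

$$
\|W_N\|_\infty\le(1+K_N)\,\frac1N\sum_{i=1}^NU(\widehat\xi_i).
$$

The average converges almost surely to $\mathbb E_{\mathbb P^\star}U<\infty$ by the strong law of large numbers. ∎

### A.3. Proof of Theorem 2

By Assumption 2, $F$ is a uniform limit of continuous functions, so $F\in C(\mathcal X)$. The identity

$$
T_N-F=(1-\theta_N)(F_N-F)+\theta_N(W_N-F)\tag{4}
$$

and Lemma 1 give $\varepsilon_N:=\|T_N-F\|_\infty\to0$ almost surely. The first claim follows from $|\widehat\upsilon_N-\upsilon^\star|\le\varepsilon_N$.

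On $\widehat{\mathcal X}_N$ we have $F\le\widehat\upsilon_N+\varepsilon_N\le\upsilon^\star+2\varepsilon_N$. For each $\delta>0$, the function $F-\upsilon^\star$ has a positive lower bound on the compact set $\{x\in\mathcal X\mid d(x,\mathcal X^\star)\ge\delta\}$. Hence $\widehat{\mathcal X}_N$ eventually misses this set, which proves the second claim. ∎

### A.4. Proof of Theorem 3

We use three standard facts about a weakly convergent sequence $Y_N\Rightarrow Y$ in a normed space, with $Y$ tight (van der Vaart and Wellner, 1996, Sections 1.3–1.4).

- *Portmanteau:* $\limsup_N\Pr(Y_N\in A)\le\Pr(Y\in A)$ for closed $A$.
- *Continuous mapping:* $g(Y_N)\Rightarrow g(Y)$ for continuous $g$.
- *Slutsky:* $a_NY_N+E_N\Rightarrow Y$ if $a_N\to1$ and $\|E_N\|\to0$ in probability.

Assumption 4 gives $\|F_N-F\|_\infty\to0$ in probability, so again $F\in C(\mathcal X)$. Since $C(\mathcal X)$ is closed, the portmanteau inequality shows that $\mathbb G\in C(\mathcal X)$ almost surely. Multiplying (4) by $\sqrt N$ and applying Lemma 1 and Slutsky's lemma, we obtain

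$$
Z_N:=\sqrt N(T_N-F)\Rightarrow\mathbb G.\tag{5}
$$

For $t\ge0$ and $z\in C(\mathcal X)$, define

$$
R_t(z)=\min_{\mathcal X^\star}z-\min_{\mathcal X}\{z+t(F-\upsilon^\star)\}.
$$

This quantity is non-negative, non-increasing in $t$, and $2$-Lipschitz in $z$. It also tends to zero as $t\to\infty$, by the usual argument for penalty methods. Indeed, for $\eta>0$, the compact set $\{z\le\min_{\mathcal X^\star}z-\eta\}$ misses $\mathcal X^\star$, so $F-\upsilon^\star$ has a positive lower bound there. For large $t$, therefore, $z+t(F-\upsilon^\star)\ge\min_{\mathcal X^\star}z-\eta$ both on and off that set. This means $R_t(z)\le\eta$.

For fixed $t\geq 0$ and $\varepsilon>0$, monotonicity and (5) give

$$
\limsup_N\Pr\big(R_{\sqrt N}(Z_N)\ge\varepsilon\big)
\le\limsup_N\Pr\big(R_t(Z_N)\ge\varepsilon\big)
\le\Pr\big(R_t(\mathbb G)\ge\varepsilon\big).
$$

Letting $t\to\infty$ shows that $R_{\sqrt N}(Z_N)\to0$ in probability. By substitution,

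$$
R_{\sqrt N}(Z_N)=\min_{\mathcal X^\star}Z_N-\sqrt N(\widehat\upsilon_N-\upsilon^\star)
=\sqrt N\Big(\min_{\mathcal X^\star}T_N-\widehat\upsilon_N\Big).
$$

The last expression proves (ii). The middle one proves (i), because $\min_{\mathcal X^\star}Z_N\Rightarrow\min_{\mathcal X^\star}\mathbb G$ by continuous mapping. ∎

## Appendix B. Comparison with Tsang and Shehadeh (2025)

- *Nesting.* Our proof of Theorem 1(i) uses their ratio $\theta_1/\theta_2$. Centering at $\widehat{\mathbb P}_N$ merges their two implications into one equivalence, so the gain here is in presentation.

- *Strictness.* Here the argument is different. They reduce strict inclusion to the non-emptiness of a set difference and suppose that this difference is empty. They then choose measures $\mathbb Q_1,\mathbb Q_2,\dots$ recursively, expand the recursion as a geometric series, and estimate the remainder on every Borel set. Identity (3) replaces all of these steps. It also exhibits a separating distribution: any $\mathbb Q\in\mathcal P_N$ with $|\mathbb Q(B)-\widehat{\mathbb P}_N(B)|>c\,\theta_1/\theta_2$ gives
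$$(1-\theta_2)\widehat{\mathbb P}_N+\theta_2\mathbb Q\in\mathcal P'_{N,\theta_2}\setminus\mathcal P'_{N,\theta_1}.$$

- *Consistency.* Appendices A.2 and A.3 are condensed versions of their arguments, included so that none of their lemmas is assumed.

- *Limit distribution.* Their Lemma 2 establishes finite-dimensional convergence and asymptotic tightness for a sequence of selected measures. They then insert worst-case distributions and apply the delta method for Hadamard directionally differentiable maps. We obtain (5) directly from a bound in the supremum norm, which makes the envelope and attainment hypotheses unnecessary. The passage to optimal values is then proved by monotonicity of $R_t$.
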